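# Classifying the Restartable Transformation Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the Transformation Logics that contain the flip-flop and whose operators are finite and *restartable*, meaning that a program can read an operator's state and start it afresh. This class includes every logic in Ronca's hierarchy. We give a necessary and sufficient condition for a regular language to be definable in such a logic, and for any logic with finite operators to be included in it. Besides simple groups, the condition involves the periods an operator can generate and the periods under which it keeps its memory. Testing it is PSPACE-complete for finitely many operators given by transition tables. It follows that each cyclic step of Ronca's hierarchy contains continuum many logics, and that every restartable logic is expressively complete for first-order logic extended with its operators.

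## 1 Introduction

We determine the expressivity order on the restartable Transformation Logics. A Transformation Logic $\mathcal L(\mathbf T)$ combines Boolean connectives and a delay with the operators in a set $\mathbf T$ [Ronca, 2024]. Ronca's hierarchy theorem gives the strict chain

$$\mathcal L(\mathcal F)\sqsubset\mathcal L(\mathcal F,\mathcal C_2)\sqsubset\mathcal L(\mathcal F,\mathcal C_2,\mathcal C_3)\sqsubset\cdots\sqsubset\mathcal L(\mathcal F,\mathbf S)\sqsubset\mathcal L(\mathbf P).\tag{1}$$

Here $\mathcal F$ is the flip-flop, $\mathcal C_p$ is the cyclic operator of order $p$, $\mathbf S$ consists of the solvable group operators, and $\mathbf P$ of the prime operators. The chain runs from the star-free languages to the regular languages.

The operators in (1) can perform any composition of their transformations in one step, so Krohn–Rhodes theory describes them by their simple groups. A general operator may need several steps to perform a group element, and it may be unable to wait between two of them. Its groups then no longer determine its expressivity.

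**Example 1.** A controller has a device that records whether a pump has been switched on an even number of times. The device reacts only to changes from off to on.

The group of this device is $C_2$, as for the parity operator. Yet no program using it can tell whether an even number of steps has elapsed, because it generates no period from a constant input. One might hope that groups and generated periods together determine a logic. They do not.

**Example 2.** A device holds an arrangement of five items. On every seventh step it must receive an even permutation to apply, and on all other steps it must be told to wait. Any other timing jams it until it is reset.

Together with $\mathcal C_2,\mathcal C_3,\mathcal C_5$, this device has the same simple groups and generates the same periods as the operator of the alternating group $A_5$. It cannot simulate that operator, but it can once $\mathcal C_7$ is added.

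**Summary of the contribution.** We define when an automaton is *admissible* for a set $\mathbf T$ of finite operators. For restartable $\mathbf T$, finite or infinite, we prove that $\mathcal L(\mathcal F,\mathbf T)$ recognises exactly the languages with an admissible minimal automaton. We also prove that it includes $\mathcal L(\mathcal F,\mathbf U)$, for an arbitrary set $\mathbf U$ of finite operators, exactly when all members of $\mathbf U$ are admissible. This replaces the chain (1) by a description of the whole order on restartable logics. We then embed the power set of $\mathbb N$ in each cyclic step of (1), show that admissibility is PSPACE-complete, and prove an analogue of Kamp's theorem. For sets that are not restartable, admissibility is necessary but not sufficient, and we do not classify those sets.

**Appendix.** The appendix works out the examples and contains all proofs.

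## 2 Preliminaries

### 2.1 Operators and Programs

An *automaton* has finitely many states, on which words act from the right, and an output attached to each state. A *finite operator* is an automaton whose letters and outputs are bit vectors. We encode other finite alphabets in binary without comment.

All operators below are finite and *reduced*: any two states give different outputs after some word, possibly empty. Merging equivalent states does not change a logic, so the second assumption loses nothing. The flip-flop $\mathcal F$ has states $0,1$, outputs its state, and has the letters set, reset and identity.

A program of $\mathcal L(\mathbf T)$ is an acyclic network of Boolean gates, unit delays, and copies of operators from $\mathbf T$, each with a chosen initial state. It accepts a non-empty word if a designated variable is true at the last step. Languages are sets of non-empty words. We write $\sqsubseteq$ for inclusion of the classes of recognised languages, and $\sqsubset$ for strict inclusion.

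A function from words to a finite set is *definable* in a logic if all its fibres are recognised. The *runs* of an automaton are the functions $w\mapsto q\cdot w$. The logic $\mathcal L(\mathcal F)$ recognises exactly the star-free languages [Ronca, 2024, Theorem 3]. These are the languages of first-order logic with order, and also those of aperiodic automata [McNaughton and Papert, 1971].

### 2.2 Groups and Supernatural Numbers

A group *divides* $G$ if it is a quotient of a subgroup of $G$. Simple groups are finite and non-trivial.

A *supernatural number* is a formal product $\prod_p p^{e_p}$ over the primes, with $e_p\in\mathbb N\cup\{\infty\}$. Divisibility, gcd and lcm are defined through the exponents. We write $m^\infty$ for the product of $p^\infty$ over the primes $p\mid m$, so $1^\infty=1$.

## 3 Restartable Operators and Their Invariants

**Definition 1.** For an operator $A$, let $A^r$ be obtained by making the state the output and adding, for each state $q$, a letter that sends all states to $q$. Let $\mathbf T^r=\{A^r: A\in\mathbf T\}$. The set $\mathbf T$, and the logic $\mathcal L(\mathcal F,\mathbf T)$, are *restartable* if $\mathcal L(\mathcal F,\mathbf T^r)\sqsubseteq\mathcal L(\mathcal F,\mathbf T)$.

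The opposite inclusion always holds. We now define two invariants.

**Definition 2.** An automaton has a *$(k,c)$-cycle* if some word of length $k\ge1$ permutes some $c$ states cyclically. A supernatural number $N$ is *$\mathbf T$-closed* if $kc\mid N$ whenever $k\mid N$ and an operator of $\mathbf T$ has a $(k,c)$-cycle. We write $N_{\mathbf T}(n)$ for the least $\mathbf T$-closed multiple of $n$.

This exists because a gcd of closed numbers is closed. If $k\mid N_{\mathbf T}(n)$, then $N_{\mathbf T}(k)\mid N_{\mathbf T}(n)$.

The *subset graph* of an automaton has the sets of states as vertices, and an edge labelled $a$ from $Y$ to $Y\cdot a$ for each letter $a$.

**Definition 3.** A *frame* is a non-empty set $P$ of states with $P\cdot u=P$ for some non-empty word $u$. Let $\Gamma_P$ be its strongly connected component in the subset graph. We define:

- $\Lambda_P$, the set of lengths of non-empty closed walks anywhere in $\Gamma_P$, and $d_P=\gcd\Lambda_P$;
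- $D_P$, the gcd of the lengths of the non-empty words that fix $P$ pointwise;
- $G_P$, the group of permutations of $P$ induced by words of length divisible by $D_P$;
- $\sigma_P=D_P\,|G_P|^\infty$.

**Definition 4.** An automaton $B$ is *$\mathbf T$-admissible* if the following hold.

**(A1)** For every $(n,c)$-cycle of $B$, we have $nc\mid N_{\mathbf T}(n)$.

**(A2)** For every frame $P$ of $B$ there are frames $P_1,\dots,P_r$ of operators in $\mathbf T$, with $r\ge0$, such that:

- (a) for all $n\in\Lambda_P$ and all $i$, some element of $\Lambda_{P_i}$ divides $N_{\mathbf T}(n)$;
- (b) $d_{P_i}$ divides $\operatorname{lcm}(d_P,\sigma_{P_1},\dots,\sigma_{P_{i-1}})$ for all $i$;
- (c) $D_P$ divides $\operatorname{lcm}(d_P,\sigma_{P_1},\dots,\sigma_{P_r})$, and every simple group dividing $G_P$ divides some $G_{P_i}$.

**Explanation.** The divisors of $N_{\mathbf T}(n)$ are the periods obtainable from a signal of period $n$. While its input follows $\Gamma_P$, an automaton remembers which element of $P$ it started from. To simulate this memory, a program must keep some of its operators inside graphs $\Gamma_{P_i}$ indefinitely. Condition (a) lets it do so while the input is periodic. Condition (b) says that the clock needed by $P_i$ comes from the input or from earlier frames. Condition (c) says that the frames together supply the clock and the groups of $P$.

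### 3.1 Examples of Restartable Sets

**Proposition 1.** *Suppose that the runs of all operators of $\mathbf T$ are definable in $\mathcal L(\mathcal F,\mathbf T)$, as is the case when outputs are injective. Then $\mathbf T$ is restartable if each $A\in\mathbf T$ satisfies one of the following:*

1. *$A$ is aperiodic;*
2. *$A$ is a disjoint union of strongly connected automata;*
3. *for every frame $P$ of $A$, some element of $\Lambda_P$ divides $N_{\mathbf T}(1)$.*

Item 2 covers permutation operators and all operators $A^r$. Item 3 covers operators with an identity letter and Ronca's semigrouplike operators, since there $1\in\Lambda_P$. Thus all logics in (1) are restartable. So are those of Examples 1 and 2, with the state as output.

## 4 Expressivity Results

**Theorem 1 (Definability).** *Let $\mathbf T$ be any set of finite operators. A regular language is recognised in $\mathcal L(\mathcal F,\mathbf T^r)$ if and only if its minimal automaton is $\mathbf T$-admissible.*

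Admissibility is therefore always necessary for recognition in $\mathcal L(\mathcal F,\mathbf T)$, and it characterises that logic precisely when $\mathbf T$ is restartable. The same condition compares two logics.

**Theorem 2 (Classification).** *Let $\mathbf T$ and $\mathbf U$ be sets of finite operators, with $\mathbf T$ restartable. Then*
$$\mathcal L(\mathcal F,\mathbf U)\sqsubseteq\mathcal L(\mathcal F,\mathbf T)\iff\text{every operator of }\mathbf U\text{ is }\mathbf T\text{-admissible}.$$

The strictness of (1) is a special case. For a set $\mathbf T$ of cyclic operators of prime order, $N_{\mathbf T}(1)=\prod_{\mathcal C_p\in\mathbf T}p^\infty$, so (A1) separates the cyclic levels. Condition (c), applied to $A_5$, separates the top two.

The cyclic steps of (1) can be refined considerably.

**Theorem 3.** *The restartable logics in each of the following intervals contain an order-isomorphic copy of $(2^{\mathbb N},\subseteq)$:*

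1. *the interval between two consecutive logics of (1) that differ by one operator $\mathcal C_p$;*
2. *the interval between $\mathcal L(\mathcal F)$ and any strictly more expressive restartable logic.*

In particular, no restartable logic is minimal among those that go beyond the star-free languages.

## 5 Complexity Results

Definition 4 quantifies over infinitely many lengths, but deciding it is no harder than deciding star-freeness.

**Theorem 4.** *Given an automaton $B$ and a finite set $\mathbf T$ of finite operators, all by transition tables, deciding whether $B$ is $\mathbf T$-admissible is PSPACE-complete. Under the promise that $\mathbf T$ is restartable, the following are also PSPACE-complete:*

1. *whether the language of a given deterministic automaton is recognised in $\mathcal L(\mathcal F,\mathbf T)$;*
2. *whether $\mathcal L(\mathcal F,\mathbf U)\sqsubseteq\mathcal L(\mathcal F,\mathbf T)$ for a given finite set $\mathbf U$ of finite operators.*

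## 6 Relationship with First-Order Logic

Let $\mathrm{FO}(\mathbf T)$ be first-order logic on non-empty words, with order and letter predicates, extended by formulas
$$Q^A_{q,q'}\,z\in[x,y]\ (\varphi_1,\dots,\varphi_m).$$
Here $A\in\mathbf T$ has input arity $m$ and states $q,q'$. The formula holds if $x\le y$ and the truth vectors of $(\varphi_1,\dots,\varphi_m)$ at $z=x,\dots,y$ form a word that takes $q$ to $q'$.

**Theorem 5.** *For every set $\mathbf T$ of finite operators, $\mathrm{FO}(\mathbf T)$ defines exactly the regular languages with a $\mathbf T$-admissible minimal automaton. Hence $\mathcal L(\mathcal F,\mathbf T)$ and $\mathrm{FO}(\mathbf T)$ are equally expressive if and only if $\mathbf T$ is restartable.*

The case $\mathbf T=\emptyset$ corresponds to Kamp's theorem on finite words [Kamp, 1968]. The proof also shows that running the operators of a restartable logic from right to left adds no expressivity.

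## 7 Related Work

For semigrouplike operators, expressivity is governed by the theorem of Krohn and Rhodes [1965], on which Ronca [2024] builds. Cascades with letter-to-letter connections are also known as $\alpha_0$-products. Ésik and Dömösi [1986] and Ésik [1991] prove decomposition and completeness theorems for them when counters are available. Our groups $G_P$ adapt the notion of division in equal lengths from that line of work. We do not assume that counters are available, which is why conditions (a) and (b) arise.

Ésik [2002] and Ésik and Larsen [2003] describe logics with regular modalities and quantifiers through iterated products, under closure hypotheses akin to restartability. These descriptions do not in themselves give a decision procedure. Ésik and Ito [2003] obtain a decidable characterisation when the added operators count time modulo fixed numbers.

Letunovskii [2013] determines the periods obtainable from a given automaton, Boolean functions and delay. This is the counterpart of $N_{\mathbf T}(1)$. Babin and Letunovskii [2015] decide expressibility of constant, linear and group Medvedev automata. They restrict the automaton to be expressed and do not assume restartability, whereas we assume restartability and allow every automaton.

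Our constructions borrow the marker lemma of Krieger [1982] and the idea of the extension lemma of Boyle [1983], both from symbolic dynamics. Frames come from the holonomy decomposition [Eilenberg, 1976], and Lemma 8 uses the classical permutation–reset construction [Ginzburg, 1968].

## 8 Conclusions

The expressivity of a restartable Transformation Logic is determined by the cycles and frames of its operators. Finite restartable sets can be compared in polynomial space. We have not treated logics without the flip-flop, and for non-restartable sets we have only a necessary condition.

# Appendix

**Summary.** Part A treats the examples, and Part B collects background. Part C proves that admissibility is sufficient and necessary. Part D derives the results of the main text in order.

## A Full Version of the Examples

### A.1 Example 1

The operator $\mathcal E$ has states $(x,y)\in\{0,1\}^2$. Letter $0$ leads to $(0,y)$. Letter $1$ leads to $(1,1-y)$ if $x=0$, and to $(1,y)$ otherwise. The operator is strongly connected.

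Both letters act idempotently, so $N_{\{\mathcal E\}}(1)=1$. For $k\ge2$ the word $01^{k-1}$ gives a $(k,2)$-cycle, and there are no longer cycles. So $N_{\{\mathcal E\}}(n)=n\,2^\infty$ for $n\ge2$.

Thus (A1) says that letters have only trivial cycles and that all cycle lengths of words are powers of two. In that case each $G_P$ is a 2-group and $D_P\mid d_P2^\infty$. The frame $P_1=\{(0,0),(0,1)\}$ has $1\in\Lambda_{P_1}$ and $G_{P_1}=C_2$, so it witnesses (A2). These two conditions on cycles therefore characterise $\mathcal L(\mathcal F,\mathcal E)$.

### A.2 Example 2

The operator $\mathcal W$ has states $(\mathbb Z_7\times A_5)\cup\{\bot\}$. A letter $g\in A_5$ takes $(0,h)$ to $(1,hg)$. The waiting letter takes $(i,h)$ to $(i+1,h)$ for $i\ne0$. A reset letter takes every state to $(0,1)$. All other transitions lead to $\bot$. The operator is strongly connected.

A word that permutes some set of states non-trivially has length divisible by $7$, and its non-trivial cycles have length $2$, $3$ or $5$. So $\mathbf T=\{\mathcal W,\mathcal C_2,\mathcal C_3,\mathcal C_5\}$ has $N_{\mathbf T}(n)=n\,30^\infty$, as does the $A_5$ operator.

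The full state set $P$ of the $A_5$ operator has $1\in\Lambda_P$ and $G_P\cong A_5$. Every frame $P'$ from $\mathbf T$ whose group has $A_5$ as a divisor satisfies $\Lambda_{P'}\subseteq7\mathbb N$. Hence (a) and (c) cannot both hold.

Once $\mathcal C_7$ is added, (A2) is witnessed by the full state sets of the cyclic operators, followed by the frame $\{0\}\times A_5$.

### A.3 A Family of Counters

For $n\ge2$ and a prime $p$, the operator $\mathcal R_{n,p}$ counts repetitions of $a^{n-1}b$ modulo $p$. It has states $\mathbb Z_{np}\cup\{\bot\}$ and outputs its state. State $i$ moves to $i+1$ on $b$ if $i\equiv-1\pmod n$, and on $a$ otherwise. All other transitions on $a,b$ lead to $\bot$. A third letter $\#$ resets every state to $0$. The operator is strongly connected, and it has the following properties.

- It has an $(n,p)$-cycle. Every $(k,c)$-cycle with $c>1$ has $n\mid k$ and $kc=\operatorname{lcm}(k,np)$.
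- The frames that some word permutes non-trivially are the cosets of $n\mathbb Z_{np}$, with or without $\bot$. For them, $\Lambda_P$ consists of the positive multiples of $n$, $D_P=np$, and $G_P$ is trivial.

Deleting $\#$ from $\mathcal R_{2,3}$ gives an operator that is not restartable. To see this, feed $((ab)^j\#)^\omega$ to a program built from that operator and flip-flops. By induction along the program, every signal eventually has the odd period $2j+1$, and every copy of the operator reaches $\bot$. From then on the program is an aperiodic automaton of size bounded independently of $j$. For large $j$ it cannot follow the run of $\mathcal R_{2,3}$.

## B Additional Background

Graphs are finite directed multigraphs. The *period* of a strongly connected graph with at least one edge is the gcd of the lengths of its closed walks. We use three classical facts.

**(B1)** In a strongly connected graph with $V$ vertices and period $d$, the lengths of walks between two given vertices lie in one class modulo $d$. Every integer $\ge V^2$ in that class occurs [Schwarz, 1970].

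**(B2)** A word with periods $p,p'$ and length at least $p+p'-\gcd(p,p')$ has period $\gcd(p,p')$ [Fine and Wilf, 1965].

**(B3)** If $K$ is normal in a finite group $G$, then every simple group dividing $G$ divides $K$ or $G/K$.

For a frame $P$, let $\tilde\Gamma_P$ be the graph whose vertices are the bijections $P\to Y$ induced by walks from $P$ in $\Gamma_P$, with edges inherited from $\Gamma_P$. Every such walk can be closed and then repeated until it induces the identity. So $\tilde\Gamma_P$ is strongly connected, and its period is $D_P$.

**Lemma 1.** *Let $P$ be a frame of an automaton with at most $\nu$ states, and let $\theta=\nu^{2\nu}$.*

1. *Every multiple $k\ge\theta$ of $d_P$ is the length of a word mapping $P$ onto itself. If also $D_P\mid k$, every element of $G_P$ is induced by a word of length $k$.*
2. *If a non-empty word $u$ maps $P$ onto itself, its power of length $\operatorname{lcm}(|u|,D_P)\,|G_P|$ fixes $P$ pointwise.*
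3. *If a closed walk of length $k$ in $\Gamma_P$ permutes its initial vertex with cycle lengths $c_1,\dots,c_j$, then $\tilde\Gamma_P$ has a closed walk of length $\operatorname{lcm}(kc_1,\dots,kc_j)$.*

*Proof.* Both graphs have at most $\nu^\nu$ vertices, so (B1) gives item 1. For item 2, the power of length $\operatorname{lcm}(|u|,D_P)$ induces an element of $G_P$. For item 3, repeat the walk until it induces the identity. ∎

## C Preliminary Results

### C.1 Admissibility Is Sufficient

We work in $\mathcal L(\mathcal F,\mathbf T^r)$. Here any program can be restarted whenever a given signal is true, since each of its components can.

Fix a frame $P$ of an automaton $B$. In Lemmas 2–7, the input is an infinite walk $e_1e_2\cdots$ from $P$ in $\Gamma_P$, with edges as letters.

A *signal* assigns a value from a finite set to each input and each time $t\ge0$. It is *available* if, for some constant $h$, its value at $t$ is a definable function of $e_1\cdots e_{t+h}$. Sets of times are treated as Boolean signals.

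Delays give finitely many available signals a common $h$. Consequently, available signals are closed under first-order definitions with bounded lookahead. They are also closed under running a program that is restarted at an available set of times.

We say that *clock $m$* is available if the signal $t\bmod m$ is. Available clocks are closed under divisors and lcm. Clock $d_P$ is available, since the current vertex determines it.

A set of times is *$n$-sparse* if it contains $0$ and its elements are at least $n$ apart. A finite group $G$ is *available* if there is an $n$ with the following property: whenever an available $G$-valued signal $g_t$ equals $1$ outside an available $n$-sparse set, the signal $g_0g_1\cdots g_t$ is available.

**Lemma 2.** *A finite group is available if and only if all simple groups dividing it are.*

*Proof.* Availability passes to subgroups. It passes to quotients by lifting elements, with $1$ lifted to $1$. It remains to treat extensions.

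Let $K$ and $G/K$ be available. Fix coset representatives, with $1$ representing $K$. The representative $r_t$ of $g_0\cdots g_t$ is available. Put $r_{-1}=1$ and $k_t=r_{t-1}g_tr_t^{-1}\in K$. Then $k_t=1$ whenever $g_t=1$, and $g_0\cdots g_t=k_0\cdots k_t\,r_t$. ∎

A set $M$ of times, called *marks*, is *tame* if there is a constant $R$ with the following property. Whenever all marks are at distance at least $R$ from $[s,t]$, the factor $e_{s+1}\cdots e_t$ has a period at most $R$. The constant can be enlarged freely. The next lemma is Krieger's marker construction.

**Lemma 3.** *Every available $n$-sparse set is contained in an available, tame, $n$-sparse set.*

*Proof.* List the words $v_1,\dots,v_j$ of length $2n$ that have no period $\le n$. Two occurrences of the same $v_i$ end more than $n$ apart.

Start with the given set as marks. In round $i$, mark every time at which an occurrence of $v_i$ ends and which is at distance at least $n$ from all marks present before that round. Each round needs bounded lookahead and preserves sparseness. At the end, every occurrence of every $v_i$ ends at distance less than $n$ from a mark.

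Take $R=2n$, and consider a factor of length at least $2n$ at distance at least $R$ from all marks. Each of its windows of length $2n$ has a period $\le n$. Consecutive windows overlap in $2n-1$ letters, so by (B2) they have the same least period. This is a period of the whole factor. Shorter factors trivially have a period $\le R$. ∎

A *block* of a tame set runs from a mark $s$ to the next mark $s'$, where $s'=\infty$ if there is none. It is *long* if $s'-s\ge4R$. Its *core* is then the factor between times $s+R$ and $s'-R$, and its *type* is the least period $p$ of the core. We have $p\le R$ and $p\in\Lambda_P$.

**Lemma 4.** *Let $M$ be an available tame set containing $0$. For each $p\in\Lambda_P$ with $p\le R$, choose an integer $m_p\mid N_{\mathbf T}(p)$. There is an available signal that gives, at each time $t$ of a long block starting at $s$, the type $p$ and the residue $(t-s)\bmod m_p$.*

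*Proof.* By (B2), $p$ is the least period of the first $2R$ letters of the core. It can therefore be found at time $s$ with bounded lookahead, along with the word $u$ formed by the first $p$ letters of the core.

The word $u$ is primitive, so its occurrences in the core start only at times congruent to $s+R$ modulo $p$. Every time in the block is within $3R$ of such an occurrence. Hence $(t-s)\bmod p$ is first-order definable with bounded lookahead.

Suppose that we have $(t-s)\bmod k$, and that a word $v$ gives a $(k,c)$-cycle of $A\in\mathbf T$. Restart $A$ at time $s$ in a state of the cycle, and feed it $v^\omega$. Prefixes of $v$ act injectively on the cycle. So the state of $A$ and $(t-s)\bmod k$ together determine $(t-s)\bmod kc$.

By Definition 2, $m_p$ is reached from $p$ by finitely many such steps, divisors and lcms. Run these constructions in parallel for the finitely many types. ∎

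The next lemma keeps an operator inside a prescribed graph without feedback from the operator.

**Lemma 5.** *Let $\Delta$ be a strongly connected graph with period $d$ and a vertex $o$. Suppose that clock $d$ is available, and that for each $p\in\Lambda_P$ some closed walk of $\Delta$ has positive length dividing $N_{\mathbf T}(p)$. Then there is an $n$ such that, for every available $n$-sparse set $S$ of multiples of $d$, some available walk in $\Delta$ is at $o$ at all times in $S$.*

*Proof.* Let $\Delta$ have $V$ vertices, and put $n=V^2+d$. Extend $S$ by Lemma 3, and round each mark down to a multiple of $d$. The resulting set contains $S$ and is available, tame and $V^2$-sparse. Take its constant $R\ge V^2$.

If a block is not long, its length is known at its start. Follow a fixed closed walk at $o$ of that length, which exists by (B1).

For each type $p$, fix a closed walk $\gamma_p$ of length $m_p\mid N_{\mathbf T}(p)$, and a path $\alpha_p$ of length less than $V$ from $o$ to its start. On a long block of type $p$, follow $\alpha_p\gamma_p^\omega$. Lemma 4 makes the current edge available.

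When the next mark is $V^2$ steps away, switch to a fixed walk of length $V^2$ from the current vertex to $o$. It exists by (B1), because the length of the block is a multiple of $d$. ∎

**Lemma 6.** *Let $P'$ be a frame of $A\in\mathbf T$ that satisfies condition (a) for $P$. If clock $d_{P'}$ is available, so are clock $D_{P'}$ and the group $G_{P'}$.*

*Proof.* Write $D=D_{P'}$. Apply Lemma 5 to $\Gamma_{P'}$, with $o=P'$ and $S=\{0\}$. Feed the labels of the resulting walk to copies of $A$ started at the elements of $P'$. Their states form a walk in $\tilde\Gamma_{P'}$, whose current vertex determines $t\bmod D$.

By (a), Lemma 1(3) and the closure of $N_{\mathbf T}(p)$, Lemma 5 now applies to $\tilde\Gamma_{P'}$, with $o$ the identity. Let $n$ be its constant. By Lemma 1(1), there is a multiple $\ell\ge n$ of $D$ such that each $g\in G_{P'}$ is induced by a word $v_g$ of length $\ell$.

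Let $g_t$ be available and equal to $1$ outside an available $(2\ell+D)$-sparse set $S$. For $t\in S$, let $\bar t$ be $t$ rounded up to a multiple of $D$. Take an available walk that is at $o$ at all times $\bar t$ and $\bar t+\ell$. Replace its label between these two times by $v_{g_t}$, and feed the resulting word to fresh copies of $A$ started on $P'$.

The unchanged pieces fix $P'$ pointwise. So at time $\bar t+\ell$ the copies display $g_0\cdots g_t$. This gives the product with bounded lookahead. ∎

**Lemma 7.** *Let $\lambda$ map the edges of $\Gamma_P$ to a finite group $H$, and extend it multiplicatively to walks. Suppose that:*

1. *$|u|\cdot\operatorname{ord}\lambda(u)$ divides $N_{\mathbf T}(|u|)$ for every non-empty closed walk $u$;*
2. *there are an available clock $D$ and an available subgroup $G\le H$ such that $\lambda(u)\in G$ for all closed walks $u$ at $P$ with $D\mid|u|$.*

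*Then the signal $\lambda(e_1\cdots e_t)$ is available.*

*Proof.* By Lemma 3, choose available tame marks that are sparse enough for $G$.

First we compute $\lambda$ from the last mark $s$ to the current time $t$. This is immediate if $t-s<4R$. Otherwise the block is long, of some type $p$. The factor is then $xu^jy$, with $|x|=R$, $u$ as in Lemma 4, and $R\le|y|<R+p$. Apply Lemma 4 with $m_p$ the lcm of $p\cdot\operatorname{ord}\lambda(u)$ over all closed walks $u$ of length $p$. Then $x$, $u$, $y$ and $j\bmod\operatorname{ord}\lambda(u)$ are available, and so is $\lambda(xu^jy)$. In particular, the value of each completed block is available at its end.

It remains to multiply the blocks. For each vertex $Y$ reachable from $P$ by a walk of length $\equiv i\pmod D$, fix a walk from $Y$ to $P$ of length $\equiv-i\pmod D$. To find one, close the given walk and repeat the resulting closed walk $D-1$ more times. Choose the empty walk for $(Y,i)=(P,0)$.

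Let $\beta_t$ be the walk chosen for the vertex and residue at time $t$. For consecutive marks $s<t$, put
$$g_t=\lambda(\beta_s)^{-1}\lambda(e_{s+1}\cdots e_t)\lambda(\beta_t)=\lambda(e_1\cdots e_s\beta_s)^{-1}\lambda(e_1\cdots e_t\beta_t).$$
Put $g_t=1$ at all other times. The first expression shows that $g_t$ is available, and the second that $g_t\in G$.

At a mark $t$, the available product $g_0\cdots g_t$ equals $\lambda(e_1\cdots e_t)\lambda(\beta_t)$. Together with the first part, this gives $\lambda(e_1\cdots e_t)$ at all times. ∎

We now return to finite inputs. A logic *tracks* a frame $P$ if it has a program with the following behaviour. Suppose that some input steps are flagged, and that each maximal flagged stretch spells a walk from $P$ in $\Gamma_P$. At each flagged step, the program outputs the bijection that the current stretch has so far induced on $P$.

**Lemma 8.** *If a Transformation Logic containing $\mathcal F$ tracks every frame of $B$, then it defines all runs of $B$.*

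*Proof.* Let $Q$ be the state set, $q\in Q$, and $a_1a_2\cdots$ the input. For $k=|Q|,\dots,1$ we construct a definable sequence of $k$-element sets $X_t$ such that $X_0$ is fixed, $q\in X_0$, and $X_{t-1}\cdot a_t\subseteq X_t$. For $k=1$ this is the run from $q$. For $k=|Q|$ take $X_t=Q$.

Given the sequence for some $k\ge2$, choose $h_0\in X_0\setminus\{q\}$. If $X_{t-1}\cdot a_t=X_t$, put $h_t=h_{t-1}\cdot a_t$. Otherwise *reset* $h_t$ to the least element of $X_t\setminus(X_{t-1}\cdot a_t)$. The sets $X_t\setminus\{h_t\}$ satisfy the required inclusions, so it suffices to define $h_t$.

Flag step $t$ if $X_{t-1}\cdot a_t=X_t$ and the sets $X_{t-1},X_t$ lie in the same strongly connected component of the subset graph. Each maximal flagged stretch is a walk from a frame within its component, so its bijection is definable.

Since the last reset of $h$, or since time $0$ if there was none, there have been at most $2^{|Q|}$ unflagged steps. Indeed, during this time the sets follow a walk in the subset graph, and each unflagged step leaves a component. So $h_t$ is obtained by composing boundedly many bijections that were output earlier or come from single letters. This is first-order definable. ∎

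**Proposition 2.** *If $B$ is $\mathbf T$-admissible, its runs are definable in $\mathcal L(\mathcal F,\mathbf T^r)$.*

*Proof.* Fix a frame $P$ of $B$, and take $P_1,\dots,P_r$ from (A2).

*Claim.* Suppose that the clocks $D_{P_j}$ and the groups $G_{P_j}$ are available for all $j<i$. Let the integer $m$ divide $\operatorname{lcm}(d_P,\sigma_{P_1},\dots,\sigma_{P_{i-1}})$, and also $N_{\mathbf T}(n)$ for all $n\in\Lambda_P$. Then clock $m$ is available.

We may assume that $m$ is a power of a prime $p$. If $m$ divides $d_P$ or some $D_{P_j}$ with $j<i$, we are done. Otherwise $p$ divides some $|G_{P_j}|$ with $j<i$, so $C_m$ is available by Cauchy's theorem and Lemma 2. Apply Lemma 7 with $H=G=C_m$ and $D=1$, mapping every edge to the same generator. Its first hypothesis holds because $|u|\cdot\operatorname{ord}\lambda(u)=\operatorname{lcm}(|u|,m)$. This proves the claim.

By (a) and (b), $m=d_{P_i}$ satisfies the divisibility hypotheses of the claim. By induction and Lemma 6, all clocks $D_{P_i}$ and all groups $G_{P_i}$ are available.

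By (A1) and Lemma 1(3), $D_P\mid N_{\mathbf T}(n)$ for all $n\in\Lambda_P$. So (c) and the claim give clock $D_P$. Condition (c) and Lemma 2 give the group $G_P$.

For each vertex $Y$ of $\Gamma_P$, fix a bijection $b_Y:P\to Y$, with $b_P$ the identity. Map an edge $Y\xrightarrow{a}Y'$ to $b_Y\,a\,b_{Y'}^{-1}\in\operatorname{Sym}(P)$, composing from left to right. The first hypothesis of Lemma 7 follows from (A1). The second holds with $D_P$ and $G_P$. Hence the bijection induced on $P$ by $e_1\cdots e_t$ is available, with some lookahead $h$.

The lookahead can be removed, because the bijection at time $t$ is determined by the one at time $t-h$ and the last $h$ edges. Every finite walk extends to an infinite one, so the resulting program is correct on finite walks. Restarting it at each flagged stretch tracks $P$. Lemma 8 completes the proof. ∎

### C.2 Admissibility Is Necessary

For Theorem 5 we need necessity in a more general setting. A *two-way cascade* is a non-empty finite list of components. Each is a copy of an operator in $\mathbf T^r\cup\{\mathcal F\}$, with an initial state and a direction.

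On input $a_1\cdots a_\ell$, each component assigns states to the times $0,\dots,\ell$. A forward component starts at $0$ and a backward component at $\ell$. The letter it reads between $t-1$ and $t$ is a function of $a_t$ and of the states of earlier components at $t-1$ and $t$. The output is a function of the states at time $\ell$.

Every program of $\mathcal L(\mathcal F,\mathbf T^r)$ gives a cascade with forward components only: store each variable in a flip-flop, from which its delayed value can be read.

**Proposition 3.** *Let $B$ be a reduced automaton. Suppose that for each state $q$ there are a word $x$ and a two-way cascade whose output on $xw$ is the output of $q\cdot w$, for all non-empty $w$. Then $B$ is $\mathbf T$-admissible.*

*Proof.* We may use frames and cycles of $\mathbf T^r\cup\{\mathcal F\}$, for the following reasons. The added letters and the flip-flop create no non-trivial cycles. Frames of $A^r$ with at least two elements are frames of $A$ with the same data. Singletons and frames of $\mathcal F$ have trivial group and $\sigma_{P'}=d_{P'}$, so by (b) they can be deleted from any sequence in (A2).

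Fix a frame $P$ of $B$. A *cover* is a strongly connected graph $Z$ with at least one edge, a base vertex $z$, and a graph morphism to $\Gamma_P$ sending $z$ to $P$. Its edges inherit labels, so closed walks at $z$ permute $P$. Write $\Lambda(Z)$ for the lengths of its non-empty closed walks, and $d(Z)$ for its period.

*Step 1: extending a cover.* Suppose that each edge of $Z$ is also assigned a letter of an operator $A$. Form the graph of pairs $(v,f)$, where $v$ is a vertex of $Z$ and $f$ is a transformation of the states of $A$. An edge from $v$ to $v'$ with assigned letter $b$ leads from $(v,f)$ to $(v',fb)$.

Let $Z'$ be a terminal strongly connected component reachable from $(z,\mathrm{id})$. It contains a vertex $z'=(z,f)$ reached by lifting a non-empty closed walk $\alpha$ at $z$. By replacing $\alpha$ with a power, and $z'$ accordingly, we may assume that $\alpha$ fixes $P$ pointwise. Then $Z'$ is a cover with base $z'$.

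Let $P'$ be the image of $f$. All transformations in $Z'$ have the same rank. Hence $\beta\alpha$ maps $P'$ onto itself for every closed walk $\beta$ at $z$, including the empty one. So $P'$ is a frame of $A$. Any closed walk at $z$ that fixes $P'$ pointwise lifts to a closed walk at $z'$. We need three properties of this extension.

**(E1)** *We have $\Lambda(Z')\subseteq\Lambda_{P'}$. For each $k\in\Lambda(Z)$, some element of $\Lambda(Z')$ divides $N_{\mathbf T}(k)$.*

Taking images of transformations is a morphism $Z'\to\Gamma_{P'}$, which gives the inclusion. For the second statement, repeatedly lift a closed walk of length $k$ to $Z'$. The lift eventually has period $\operatorname{lcm}_j(kc_j)$, where the $c_j$ are the cycle lengths of the word read by $A$.

**(E2)** *We have $d_{P'}\mid d(Z)$ and $d(Z')\mid\operatorname{lcm}(d(Z),\sigma_{P'})$.*

The lengths $|\beta\alpha|$ lie in $\Lambda_{P'}$ and have gcd $d(Z)$. By Lemma 1(2), $Z'$ has closed walks of lengths $\operatorname{lcm}(|\beta\alpha|,D_{P'})\,|G_{P'}|$. Their gcd is $\operatorname{lcm}(d(Z),D_{P'})\,|G_{P'}|$.

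**(E3)** *Let $m$ be a positive multiple of $D_{P'}$. Let $K_m(Z)$ be the group of permutations of $P$ induced by closed walks at the base whose length is divisible by $m$. Every simple group dividing $K_m(Z)$ divides $K_m(Z')$ or $G_{P'}$.*

Consider the closed walks at $z$ of length divisible by $m$ that map $P'$ onto itself. Their actions on $P$ and $P'$ form a subgroup $J\le K_m(Z)\times G_{P'}$. The walks $\beta\alpha^m$ show that $J$ projects onto $K_m(Z)$. The kernel of $J\to G_{P'}$ embeds in $K_m(Z')$, because its walks lift to closed walks at $z'$. Now apply (B3).

For a *backward extension*, apply the construction to the reverse of $Z$ and reverse the result. Labels still act on $P$ in the forward direction. Properties (E1)–(E3) remain true, since reversal preserves lengths of closed walks and a group is isomorphic to its opposite.

*Step 2: absorbing the cascades.* We show that finitely many extensions turn any cover into one where all closed walks at the base fix $P$ pointwise.

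Take distinct $q,q'\in P$, a word $y$ that separates them, and the word $x$ and the cascade given for $q$. We treat the components in order. We maintain a cover and words $x'=xu$ and $y'=u'y$, where $u$ and $u'$ fix $P$ pointwise and are initially empty.

The invariant concerns inputs $x'wy'$, where $w$ labels a closed walk at the base. For the components treated so far, the states along $w$ are determined by the current vertex of the walk, and the states along $x'$ and $y'$ do not depend on the walk.

By the invariant, each edge of the cover determines the letter read by the next component. Suppose that this component runs forward. Its state $q_0$ at the end of $x'$ is then fixed. Extend the cover by Step 1, attach the state $q_0\cdot f$ to each vertex $(v,f)$, and append the label of $\alpha$ to $x'$. This preserves the invariant. For a backward component, use a backward extension and prepend the label of $\alpha$ to $y'$.

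After the last component, the outputs on $x'wy'$ and $x'y'$ agree. So $q\cdot wy$ and $q\cdot y$ have the same output, and therefore $q\cdot w\ne q'$. Further extensions preserve this, since closed walks at a new base project to closed walks at the old one. Repeat for all pairs $q,q'$.

We obtain covers $Z_0,\dots,Z_r$ and frames $P_1,\dots,P_r$, where all closed walks at the base of $Z_r$ fix $P$ pointwise.

*Step 3: condition (A2).* Start with $Z_0=\Gamma_P$. Induction on (E1) gives (a). Induction on (E2) gives (b), together with
$$d(Z_r)\mid\operatorname{lcm}(d_P,\sigma_{P_1},\dots,\sigma_{P_r}).$$
Since $D_P\mid d(Z_r)$, the first half of (c) follows.

Let $m$ be a common multiple of $D_P$ and all $D_{P_i}$. By Lemma 1(1), $K_m(Z_0)=G_P$, whereas $K_m(Z_r)$ is trivial. So (E3) gives the second half of (c).

*Step 4: condition (A1).* Let a word $v$ give an $(n,c)$-cycle on the set $P$. Start with $Z_0$ the directed cycle of length $n$ labelled $v$. Closed walks at the base of $Z_r$ have labels $v^j$ with $c\mid j$, so $nc\mid d(Z_r)$. By (E1), $d(Z_r)\mid N_{\mathbf T}(n)$. ∎

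## D Proofs

### D.1 Proof of Proposition 1

We must define the runs of each $A^r$ in $\mathcal L(\mathcal F,\mathbf T)$.

*Item 1.* If $A$ is aperiodic then so is $A^r$, and $\mathcal L(\mathcal F)$ suffices.

*Item 2.* The last reset determines the current component, so we may assume that $A$ is strongly connected. Let $Q$ be its state set, and let $x$ be a word of minimum rank, with image $I$. Then $Q\cdot wx=I$ for every $w$.

For each state $q$, choose $y_q$ with $q\in I\cdot y_q$. Pad the words $xy_q$ on the left to words $w_q$ of a common length $\ell$. Then $q\in Q\cdot ww_q$ for every $w$.

For each $q$, run a bank of copies of $A$, one started in each state. At the start, and after every reset in the input, the bank reads $w_q$ for $\ell$ steps and then follows the input. A new reset begins this procedure again.

During those $\ell$ steps, the true state is determined by the recent input. If it is $q$ at their end, some copy in the bank for $q$ is also in state $q$. Store the index of the first such copy in flip-flops. That copy holds the true state until the next reset.

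*Item 3.* By Lemma 8 it suffices to track the frames of $A^r$. Singletons are trivial, so let $P$ be a frame of $A$. Let $\Gamma_P$ have $V$ vertices and a closed walk $\gamma$ of length $k\mid N_{\mathbf T}(1)$. The counting construction in Lemma 4, started from modulus $1$ at time $0$, defines $t\bmod k$ without restarts or lookahead.

Start copies of $A$ on the elements of the initial vertex of $\gamma$, and let them follow $\gamma^\omega$ by default. When a flagged stretch has lasted $V^2$ steps, lead them to $P$ along a fixed path of length $j<V$. Then feed them the stretch with lag $V^2+j$. Their states on arrival at $P$, their current states and the last $V^2+j$ letters determine the required bijection. Before their arrival, the recent input alone determines it.

When the stretch ends, lead the copies back in exactly $V^2$ steps to the vertex then prescribed by $\gamma^\omega$. This is possible by (B1), since their walk and $\gamma^\omega$ have the same start and the same elapsed length. They are back before they are needed again.

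The letters fed to the copies are first-order definable from the input and the clock, so the program is acyclic. ∎

### D.2 Proof of Theorem 1

Sufficiency is Proposition 2. For necessity, apply Proposition 3 to the minimal automaton. For a state $q$, take a word $x$ that reaches $q$, and the cascade of a program recognising the language. ∎

### D.3 Proof of Theorem 2

If the inclusion holds, the outputs of each $B\in\mathbf U$, from each initial state, are definable in $\mathcal L(\mathcal F,\mathbf T)$. Proposition 3 then applies with $x$ empty.

Conversely, let every $B\in\mathbf U$ be admissible. By Proposition 2 and restartability, its runs are definable in $\mathcal L(\mathcal F,\mathbf T)$. Substitute the resulting programs for the occurrences of $B$. ∎

### D.4 Proof of Theorem 3

In item 1, let $\mathbf T_0$ consist of the cyclic operators of prime order below $p$. Put $\mathbf T=\mathbf T_0\cup\{\mathcal C_p\}$ and $k=1$.

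In item 2, let $\mathbf T_0=\emptyset$, and let $\mathbf T$ give the larger logic. Some operator of $\mathbf T$ is not aperiodic, so it has a $(k,c)$-cycle with $c>1$. Let $p$ be a prime factor of $c$.

In both cases, $\mathbf T$ has a $(k,c)$-cycle with $p\mid c$, on some frame $P'$. For a set $X$ of primes greater than $kp$, put
$$\mathbf T_X=\mathbf T_0\cup\{\mathcal R_{k\rho,p}:\rho\in X\},$$
using the operators of A.3. This set is restartable by Proposition 1.

We check that $\mathcal R_{n,p}$ is $\mathbf T$-admissible for $n=k\rho$. We have $np=\operatorname{lcm}(n,kp)$ and $kp\mid N_{\mathbf T}(k)$, which gives (A1). For frames that are only permuted trivially, the empty sequence witnesses (A2). For the others, use the single frame $P'$. Conditions (a) and (b) hold because $k\in\Lambda_{P'}$ and $k\mid n$. Condition (c) holds because $kp\mid\operatorname{lcm}(k,\sigma_{P'})$ by Lemma 1(2). So $\mathcal L(\mathcal F,\mathbf T_X)$ lies in the interval.

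Now let $\rho>kp$ be a prime outside $X$. The number $k\rho\prod_{\mathcal C_q\in\mathbf T_0}q^\infty$ is divisible by no prime in $X$, so it is $\mathbf T_X$-closed. It is not divisible by $k\rho p$. Hence $\mathcal R_{k\rho,p}$ violates (A1) for $\mathbf T_X$.

By Theorem 2, $\mathcal L(\mathcal F,\mathbf T_X)\sqsubseteq\mathcal L(\mathcal F,\mathbf T_Y)$ if and only if $X\subseteq Y$. ∎

### D.5 Proof of Theorem 4

Deciding whether a minimal deterministic automaton is aperiodic is PSPACE-hard [Cho and Huynh, 1991]. This is a special case of each of the three problems, with $\mathbf T=\emptyset$. By Theorems 1 and 2, it remains to test admissibility in polynomial space.

Let $\nu$ bound the numbers of states, and put $\theta=\nu^{2\nu}$. Frames, membership in $\Lambda_P$ and $G_P$, the numbers $d_P$ and $D_P$, and $(k,c)$-cycles can all be computed or tested in polynomial space, with lengths in binary. Each reduces to reachability tests in graphs whose vertices have polynomial size.

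*Large periods.* Let $N$ be a supernatural number with an integer divisor $\ge\theta$. We claim that
$$N\text{ is }\mathbf T\text{-closed}\iff\sigma_{P'}\mid N\text{ for every frame }P'\text{ from }\mathbf T\text{ with }d_{P'}\mid N.\tag{2}$$

Suppose that $N$ is closed and $d_{P'}\mid N$. By Lemma 1(1), some divisor of $N$ lies in $\Lambda_{P'}$. Lemma 1(3) then gives $D_{P'}\mid N$. Let $p$ be a prime dividing $|G_{P'}|$. By Lemma 1(1), there is a $(k,p)$-cycle for every multiple $k\ge\theta$ of $D_{P'}$. Iterating gives $p^\infty\mid N$.

Conversely, consider a $(k,c)$-cycle on $P'$ with $k\mid N$. Then $d_{P'}\mid N$, and $kc\mid\operatorname{lcm}(k,\sigma_{P'})$ by Lemma 1(2). This proves (2).

*Computing $N_{\mathbf T}(n)$ for $n<\theta$.* Start with $N=n$. Apply the rule of Definition 2, replacing $N$ by $\operatorname{lcm}(N,kc)$, until $N$ is closed or $N\ge\theta$. In the second case, continue with the rule in (2).

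Since $D_{P'}\mid d_{P'}\,\nu!$, updates change only the exponents of primes $\le\nu$. These exponents are infinite or polynomially bounded. So the computation terminates and uses polynomial space.

*Only $n<\theta$ matters in (A1) and (a).* Suppose that $P_1,\dots,P_r$ satisfy (b) and (c) for $P$. Let $n\in\Lambda_P$ with $n\ge\theta$. By (2) and induction on (b), all $d_{P_i}$ and $\sigma_{P_i}$ divide $N_{\mathbf T}(n)$. By Lemma 1(1), $\operatorname{lcm}(n,d_{P_i})\in\Lambda_{P_i}$, so (a) holds for $n$.

Condition (c) and Cauchy's theorem give $\sigma_P\mid N_{\mathbf T}(n)$. Lemma 1(2) then gives (A1) for every $(n,c)$-cycle on $P$.

*The algorithm.* Check (A1) for all $n<\theta$. Then treat each frame $P$ of $B$ as follows.

Call a frame $P'$ from $\mathbf T$ *eligible* if it satisfies (a) for all $n\in\Lambda_P$ below $\theta$. Start with $m=d_P$. While some eligible $P'$ has $d_{P'}\mid m$ and $\sigma_{P'}\nmid m$, replace $m$ by $\operatorname{lcm}(m,\sigma_{P'})$. As above, $m$ has a representation of polynomial size.

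At the end, the eligible frames with $d_{P'}\mid m$ can be arranged in a sequence satisfying (b). They include every frame of every sequence satisfying (a) and (b). It therefore suffices to test (c) against them.

For the group condition in (c), each subgroup of $\operatorname{Sym}(\nu)$ has at most $\log_2\nu!$ generators. So we can enumerate all quotients $H/K$ of subgroups and test their simplicity in polynomial space. An isomorphism $H/K\to H'/K'$ is specified by the images of generators. It is verified by checking that these pairs, together with $K\times K'$, generate a subgroup of $H\times H'$ that induces a bijection between the cosets. This also takes polynomial space. ∎

### D.6 Proof of Theorem 5

Let $\mathcal K$ be the class of regular languages with a $\mathbf T$-admissible minimal automaton. Two-way cascades recognise regular languages, since their state sequences can be guessed and checked locally. By Propositions 2 and 3, $\mathcal K$ is both the class recognised by two-way cascades and the class recognised in $\mathcal L(\mathcal F,\mathbf T^r)$.

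The class $\mathcal K$ is closed under reversal: mirror a cascade, and use flip-flops to carry its answer from the first position to the last.

Every program of $\mathcal L(\mathcal F,\mathbf T^r)$ translates into $\mathrm{FO}(\mathbf T)$, one variable at a time. The state of a copy of $A^r$ is described by locating its last reset, if any, and applying a quantifier $Q^A$ to the remaining interval. Gates, delays and flip-flops are first-order definable.

For the converse, encode free variables by marked positions on extra tracks. We show by induction that the models of each formula form a language in $\mathcal K$. Correctness of the marking and atomic formulas are star-free, and $\mathcal K$ is closed under Boolean operations.

Consider a quantifier that binds $z$ in a subformula $\varphi$. Let $B$ be the minimal automaton of the models of $\varphi$, which is admissible by induction. The truth of $\varphi$ at $z=t$ is determined by the letter at $t$ and by the transformations of $B$ induced by the prefix before $t$ and the suffix after $t$, both with an empty $z$-track.

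By Proposition 2, a forward cascade computes the prefix transformation at every position. By closure under reversal, the transformation induced by the reverse of the input is also computed by a forward cascade. Running that cascade backward gives the suffix transformation at every position.

So a two-way cascade computes the truth of each such $\varphi$ at every position. For an existential quantifier, append a flip-flop. For $Q^A_{q,q'}\,z\in[x,y]$, append a copy of $A^r$ that is restarted from $q$ at $x$, and flip-flops that record whether $x\le y$ and its state at $y$ is $q'$. The resulting language lies in $\mathcal K$.

Thus $\mathrm{FO}(\mathbf T)$ defines exactly $\mathcal K$. The last statement of the theorem follows from Definition 1. ∎
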